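# The Price of Depth in Learning Noisy-Or Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to learn a bipartite noisy-or network with known structure and hidden diseases. Halpern & Sontag (2013) learn such networks in rounds, with a sample bound that is exponential in the number of rounds, or *depth*. We show that no estimator can avoid this dependence. There are networks in their family with constant parameters, at most two diseases per symptom and at most four symptoms per disease, that require $2^{\Omega(m)}$ samples, where $m$ is the number of symptoms. We also locate the threshold at which this begins. Suppose that the parameters are bounded away from 0 and 1, with priors at most $p$ and failure probabilities at most $f$. Then $O(\log m)$ samples suffice at every depth if $pf^2<1-p$, and $2^{\Omega(m)}$ can be necessary if $pf^2>1-p$. Finally, we show that depth remains costly for rare diseases: with inverse-polynomial parameters, $m^{\Omega(\log m)}$ samples can be necessary.

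## 1 Introduction

We consider the statistical limits of learning bipartite noisy-or networks from unlabeled data. In these models, hidden diseases independently cause observed symptoms. The standard example is the QMR-DT network for medical diagnosis. The learner is told which diseases can cause which symptoms, and must estimate the probabilities from the symptoms alone.

Halpern & Sontag (2013) solve this problem for structures that have a *valid schedule*. They find three symptoms coupled by a single disease, learn the parameters involved, remove that disease's influence from the moments, and repeat. Each round multiplies the error, so their sample bound is exponential in the depth $d$ of the schedule.

It is natural to blame this on the algorithm, which uses one triplet per parameter and never revises an estimate. Maximum likelihood uses all of the data at once, and might not accumulate error at all. If so, a valid schedule would certify that a network can be learned from polynomially many samples. We show that it does not, and determine when depth matters.

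**Exponential dependence on depth is necessary** (Theorem 1). We construct a chain of $d+1$ diseases in which a change at one end is almost exactly offset by ever smaller changes along the chain. Each level multiplies the required sample size by a fixed factor. For networks whose parameters are at least $\tau$ from the boundary, the worst such factor is $\tau^{-\Theta(1)}$, as in the upper bound. The effect is large even in small networks. In an example with four diseases and nine symptoms, estimating one prior to within $0.02$ takes more than $10^{15}$ samples.

**Rare diseases do not remove it** (Theorem 2). The chain has priors above $1/2$. A second construction has priors of order $\xi$, for any sufficiently small $\xi$, and needs $\xi^{-(d+1)}$ samples. The degree of the polynomial sample bound must therefore grow linearly with $d$.

**There is a sharp threshold** (Theorem 3 and Corollary 1). The chain is built from diseases with exactly four symptoms whose parameters satisfy one equation. When the parameters are bounded away from 0 and 1, this is the only obstruction. Without such diseases, fifth-order moments give a polynomial-time algorithm whose sample complexity does not depend on the depth.

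## 2 Background

A network has $n$ diseases and $m$ symptoms. Disease $i$ has a nonempty set of children $\mathrm{ch}(i)$, a prior $p_i$, and odds $q_i=p_i/(1-p_i)$. When present, it fails to cause symptom $j$ with probability $f_{i,j}$, where $f_{i,j}=1$ if there is no edge. A leak fails to cause symptom $j$ with probability $f_{0,j}$. We write $K$ for the largest number of diseases adjacent to one symptom.

For a vector $g\in[0,1]^m$ and a set of symptoms $S$, let $g(S)=\prod_{j\in S}g_j$. The *negative moment* $\bar M(S)$ is the probability that all symptoms in $S$ are absent. It factors into the *influences* of the diseases (Heckerman, 1990):

$$\bar M(S)=f_0(S)\prod_{i}I_i(S),\qquad I_i(S)=\frac{1+q_if_i(S)}{1+q_i}.\tag{1}$$

By inclusion-exclusion, the negative moments determine the distribution of the symptoms. We next restate the schedules of Halpern & Sontag (2013).

**Definition 1.** *A* step *is a pair $(i,T)$, where $T$ is a set of three children of disease $i$. It* covers *the edges from $i$ to $T$. A* valid schedule of depth $d$ *is a collection of steps, arranged in rounds $0,\dots,d$, that covers every edge and has the following property. For each step $(i,T)$, if another disease $h$ has at least two children in $T$, then the edges from $h$ to $T$ are covered in earlier rounds.*

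**Definition 2.** *For $0<\tau\le 1/2$, a network is* $\tau$-regular *if its priors and the failure probabilities on its edges lie in $[\tau,1-\tau]$, and $\bar M_{\min}=\min_j\bar M(\{j\})\ge\tau$.*

A $\tau$-regular network satisfies

$$\bar M(S)\ge\tau^{|S|},\qquad K\le\tau^{-3}.\tag{2}$$

The first bound holds because $I_i(S\cup T)-I_i(S)I_i(T)=p_i(1-p_i)(1-f_i(S))(1-f_i(T))\ge0$ for disjoint $S$ and $T$. The second follows from $\tau\le\bar M_{\min}\le(1-\tau^2)^K$.

An estimator is given the structure and $N$ independent samples of the symptoms. It is *$(\epsilon,\delta)$-accurate* at a parameter setting if, with probability at least $1-\delta$, it returns every parameter to within $\epsilon$. Our lower bounds place no limit on its running time. They use the standard two-point bounds (Tsybakov, 2009, Chapter 2).

**Lemma 1.** *Let $\theta,\theta'$ be parameter settings on one structure, with symptom distributions $P,P'$. Suppose that they differ by more than $2\epsilon$ in some parameter. An estimator that is $(\epsilon,\delta)$-accurate at both must have*

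$$N\ge\frac{\ln(1/(4\delta))}{\mathrm{KL}(P'\,\|\,P)}\qquad\text{and}\qquad N\ge\frac{2(1-2\delta)}{\|P'-P\|_1}.$$

### 2.1 Related Work

The closest work is that of Halpern & Sontag (2013). Their Theorem 2 gives a sample bound of order $\Gamma^{2d+2}K^{2d}\bar M_{\min}^{-6d}\epsilon^{-2}$, up to logarithms, where $\Gamma$ is the factor by which solving one triplet amplifies error. They give no lower bound. Jernite *et al.* (2013) extend the subtraction approach to unknown structures using quartets. They also use the fact that conditioning on an absent symptom only changes the priors of its parents, which underlies Section 4.2. Arora *et al.* (2017) learn networks with random weights by tensor decomposition. We know of no earlier lower bound in terms of depth.

Exponential lower bounds are known for identifying mixtures of $k$ product distributions; see Gordon *et al.* (2023) and the references there. In those examples every observed variable depends on a hidden variable with $k$ states, and the separation between states shrinks with $k$. In our first construction, all degrees and all parameter bounds are constant.

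Schulman & Srivastava (2016) showed that identifiable causal effects in semi-Markovian models can have condition number $\Omega(\exp(n^{0.49}))$. Sankararaman *et al.* (2019) studied how errors propagate along paths in linear structural equation models. Our question is in the same spirit, for a different model. Bresler *et al.* (2019) prove computational hardness for restricted Boltzmann machines of unknown structure by repeatedly adding hidden units to correct unwanted interactions. Section 3.3 uses a recursion of that general kind, arranged so that a valid schedule survives.

## 3 Lower Bounds with Known Structure

In this section we construct pairs of parameter settings that are far apart but have almost the same distribution. We first find a way to change one disease that is visible on only two pairs of its children, and then link such diseases into a chain. Section 3.3 treats rare diseases by a different method.

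### 3.1 Balanced Diseases

**Definition 3.** *Disease $i$ is* balanced *if $q_i^2f_i(\mathrm{ch}(i))=1$.*

Consider a balanced disease with failure probability $a$ on one pair of children and $b$ on another pair, so that $q=1/(ab)$. Write

$$a=\frac{1-\alpha}{1+\alpha},\qquad b=\frac{1-\beta}{1+\beta},$$

and call $\alpha,\beta\in(0,1)$ its *strengths*. Its prior is

$$p=\frac1{1+ab}=\frac12+\frac{\alpha+\beta}{2(1+\alpha\beta)}.\tag{3}$$

We write $[\cdot]$ for an indicator.

**Lemma 2.** *For $k,l\in\{0,1,2\}$,*

$$\frac{1+qa^kb^l}{1+q}=\frac{1+(k-1)(l-1)\alpha\beta}{1+\alpha\beta}\cdot\frac{(1-\alpha)^k}{(1-\alpha^2)^{[k=2]}}\cdot\frac{(1-\beta)^l}{(1-\beta^2)^{[l=2]}}.\tag{4}$$

*Proof.* Put $\sigma=k-1$ and $\sigma'=l-1$. Since $\sigma\in\{-1,0,1\}$, we have $a^\sigma=(1-\sigma\alpha)/(1+\sigma\alpha)$, and similarly for $b$. Hence

$$1+qa^kb^l=1+a^\sigma b^{\sigma'}=\frac{2(1+\sigma\sigma'\alpha\beta)}{(1+\sigma\alpha)(1+\sigma'\beta)}.$$

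Divide by the value at $k=l=0$. The identity $(1-\alpha)/(1+\sigma\alpha)=(1-\alpha)^k/(1-\alpha^2)^{[k=2]}$ holds for each of $k=0,1,2$, and gives Eq. 4. ∎

The two pairs interact only through the product $\alpha\beta$, and the factors $(1-\alpha)^k$ and $(1-\beta)^l$ can be absorbed into the leaks. If we vary the strengths with $\alpha\beta$ fixed, all that changes is one coupling inside each pair. Another disease that shares the pair can undo that change.

### 3.2 The Ladder Network

The *ladder* of depth $d$ has a block $B_0$ of one symptom and blocks $B_1,\dots,B_{d+1}$ of two symptoms each. For $0\le i\le d$, disease $D_i$ has children $B_i\cup B_{i+1}$. Thus $n=d+1$, $m=2d+3$ and $K\le2$. Here $D_0$ is an ordinary disease, and $f_{0,j}$ still denotes the leak.

```
     D0        D1        D2        D3
    /  \\    //  \\    //  \\    //  \\
  (o)   (o o)     (o o)     (o o)     (o o)
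   B0    B1        B2        B3        B4
```

Figure 1: The ladder of depth 3. The schedule proceeds from right to left.

In round $d-i$, use the triplets $B_{i+1}\cup\{x\}$, for $x\in B_i$, to cover the edges of $D_i$. The only other disease with two children in such a triplet is $D_{i+1}$, which was covered in the previous round. This is a valid schedule of depth $d$.

**Theorem 1.** *Fix $0<b<a<1$, and let*

$$\rho=\frac{b(1-a)^2}{a(1-b)^2}<1.$$

*On the ladder of depth $d$, let $\theta$ have all priors equal to $1/(1+ab)$ and all leaks equal to $1/2$. Let $D_i$ have failure probability $a$ on $B_{i+1}$ and $b$ on $B_i$, except that the edge to $B_0$ has failure probability $b^2$.*

*There are constants $C,\epsilon_0>0$, depending only on $a$ and $b$, with the following property. For every $\epsilon\le\epsilon_0$ there is a setting $\theta'$, within $C\epsilon$ of $\theta$ in every parameter, such that any estimator that is $(\epsilon,\delta)$-accurate at both $\theta$ and $\theta'$ has*

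$$N\ge\frac{\rho^{-2d}}{C\epsilon^2}\,\ln\frac1{4\delta}.$$

*Proof.* Let $\alpha<\beta$ be the strengths corresponding to $a$ and $b$. Since $\alpha^2/(1-\alpha^2)=(1-a)^2/(4a)$,

$$\rho=\frac{\alpha^2(1-\beta^2)}{\beta^2(1-\alpha^2)}<1.$$

The influence of $D_i$ on $S$ is given by Eq. 4 with $k=|S\cap B_{i+1}|$ and $l=|S\cap B_i|$. For $D_0$ we take $l=2|S\cap B_0|$ instead, and the last factor of Eq. 4 is then $b^{|S\cap B_0|}$.

**The second setting.** For a small $s>0$, define

$$s_0=s,\qquad s_{i+1}=\frac{\rho s_i}{1+s_i},$$

so that $0<s_i\le\rho^is$. In $\theta'$, disease $D_i$ is again balanced, with strengths given by

$$\alpha_i^2=\alpha^2\,\frac{1+\beta^2s_i}{1+s_i},\qquad \beta_i^2=\beta^2\,\frac{1+s_i}{1+\beta^2s_i}.$$

Direct substitution gives

$$\alpha_i\beta_i=\alpha\beta,\qquad 1-\beta_i^2=\frac{1-\beta^2}{1+\beta^2s_i},\qquad 1-\alpha_i^2=(1-\alpha^2)(1+\beta^2s_{i+1}).\tag{5}$$

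The last identity uses $\beta^2\rho=\alpha^2(1-\beta^2)/(1-\alpha^2)$. With $b_0=(1-\beta_0)/(1+\beta_0)$, set the leaks to

$$f'_{0,j}=\frac12\cdot\begin{cases}b/b_0,& j\in B_0,\\[2pt] \dfrac{(1-\alpha)(1-\beta)}{(1-\alpha_{i-1})(1-\beta_i)},& j\in B_i,\ 1\le i\le d,\\[8pt] (1-\alpha)/(1-\alpha_d),& j\in B_{d+1}.\end{cases}$$

Every parameter of $\theta'$ is within $O(s)$ of its value in $\theta$, uniformly in $d$. In particular, $\theta'$ is a valid setting when $s$ is small.

**Comparing the moments.** The first factor of Eq. 4 is the same in both settings, since $\alpha_i\beta_i=\alpha\beta$. The new leaks cancel the changes in the powers of $1-\alpha$ and $1-\beta$, and the change on $B_0$. On each block $B_i$ with $1\le i\le d$, the two remaining factors have an unchanged product, because Eq. 5 gives

$$(1-\alpha_{i-1}^2)(1-\beta_i^2)=(1-\alpha^2)(1-\beta^2).$$

Only the factor $1-\alpha_d^2$ on the last block is left. For every set $S$, therefore,

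$$\bar M'(S)=\bar M(S)\bigl(1-\kappa\,[B_{d+1}\subseteq S]\bigr),\qquad \kappa=\frac{\beta^2s_{d+1}}{1+\beta^2s_{d+1}}\le\rho^{d+1}s.\tag{6}$$

**Comparing the distributions.** Under $\theta$, the two leak bits of $B_{d+1}$ are uniform on $\{0,1\}^2$. Replace them by a pair that takes each of the values $00,11$ with probability $(1-\kappa)/4$ and each of $01,10$ with probability $(1+\kappa)/4$. Keep the rest of the generative process unchanged. The resulting negative moments are those in Eq. 6, so this process generates $P'$. The $\chi^2$-divergence of the new pair from the uniform pair is $\kappa^2$. By data processing,

$$\mathrm{KL}(P'\,\|\,P)\le\kappa^2\le\rho^{2d+2}s^2.$$

**Comparing the parameters.** By Eq. 3, the derivative of the prior of $D_0$ with respect to $s$, at $s=0$, is

$$\frac{(\beta-\alpha)(1-\beta^2)}{4(1+\alpha\beta)}>0.$$

For small $\epsilon$, we can thus choose $s=O(\epsilon)$ so that this prior moves by more than $2\epsilon$. Lemma 1 completes the proof. ∎

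**The base of the exponent.** For $\tau\le1/10$, take $a=1-2\tau$ and $b=1/2$. Both settings are $\tau$-regular when $\epsilon$ is small, and $\rho=8\tau^2/(1-2\tau)\le\tau$. Each level then costs a factor of at least $\tau^{-2}$. Following the schedule costs $\tau^{-O(1)}$ per level (Section 4.3). The factor per level in the analysis of Halpern & Sontag is therefore optimal up to a constant power.

**A small example.** Take $a=0.8$ and $b=0.2$, so that $\alpha=1/9$, $\beta=2/3$ and $\rho=1/64$. The choice $s=1$ gives a valid setting $\theta'$, and moves the prior of $D_0$ from about $0.862$ to about $0.909$. Here $s_1=1/128$, so $\kappa\le64^{-d}/288$. For the network in Figure 1, estimating this prior to within $0.02$ with 95% confidence requires at least $(\ln5)/\kappa^2>9\cdot10^{15}$ samples.

### 3.3 Rare Diseases

A balanced disease has prior above $1/2$, whereas most diseases in a diagnostic model are rare. For rare diseases we hide a perturbation using several new diseases, each of which is perturbed much less than the last.

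**Theorem 2.** *Let $d\ge1$ and $0<\xi\le6^{-(d+1)}$. There is a structure with a valid schedule of depth $d$, with $5^d\le n\le6^{d+1}/5$ diseases and $2n+1$ symptoms, and there are two settings $\theta,\theta'$ on it, such that:*

1. *In both settings, all priors lie in $[\xi/5,\xi]$ and $\bar M_{\min}\ge1/3$.*
2. *The failure probabilities on the edges are the same in both settings, and lie in $[1/2,1-\xi^2]$.*
3. *Any estimator that is $(\xi/10,1/4)$-accurate at both has $N\ge\xi^{-(d+1)}$.*

These networks are $\xi^2$-regular. With $\xi=6^{-(d+1)}$, the regularity and the accuracy are both inverse polynomial in $n$, yet $N\ge n^{\log_6n}$.

The proof must control all the negative moments together, and we use a norm for this purpose. Every real function $\varphi$ on sets of symptoms is the negative-moment function of a unique signed measure on $\{0,1\}^m$. Let $\|\varphi\|$ be the $\ell_1$ norm of that measure. Then

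$$\|\varphi\psi\|\le\|\varphi\|\,\|\psi\|,\qquad |\varphi(\emptyset)|\le\|\varphi\|,\qquad \|g(\cdot)\|=1\ \text{ for } g\in[0,1]^m.\tag{7}$$

Indeed, $\varphi\psi$ corresponds to the image of the product measure under coordinatewise OR, $\varphi(\emptyset)$ is the total mass, and $g(\cdot)$ corresponds to a product distribution.

*Proof of Theorem 2.* Put $q=\xi/2$, $\gamma=2^{-(d+1)}$ and $\eta=\gamma\xi/2$. Note that $\eta\ge\xi^2$. A *term of level $\ell$* is a function $S\mapsto c\,g(S)$ such that

$$|c|\le\xi^{\ell+1}/4,\qquad g_j=1\ \text{ or }\ (1-\gamma)^{2^\ell}\le g_j\le1-\eta\quad\text{for each } j.\tag{8}$$

Each term we create carries an assigned level. Whenever we create a symptom, existing vectors receive the entry 1 there. We begin with one symptom $x$ and a *root* term of level 0, with $c=\xi/4$ and $g_x=1-\gamma$.

**Expanding a term.** To expand a term $c\,g(\cdot)$ of level $\ell$, create two symptoms $u,v$ and one disease. Its failure vector $f$ equals $g$, except that $f_u=f_v=1-\eta$. Its odds are $q$ in $\theta$ and $q'=q-c$ in $\theta'$. Both lie in $[\xi/4,3\xi/4]$. Up to an additive constant, the change in its log influence is

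$$\Lambda(S)=\ln\frac{1+q'f(S)}{1+qf(S)}=-c\,f(S)+\sum_{r\ge2}c_rf(S)^r,$$

where $|c_r|=|q'^r-q^r|/r\le|c|\,\xi^{r-1}$. Since $r\le2^{r-1}$, the function $c_rf(\cdot)^r$ is a term of level $\ell+r-1$.

Let $h_u$ be the vector with $1-\gamma$ at $u$ and 1 elsewhere, and define $h_v$ in the same way. By the choice of $\eta$,

$$f(S)=g(S)\Bigl(1-\tfrac\xi2+\tfrac\xi2h_u(S)\Bigr)\Bigl(1-\tfrac\xi2+\tfrac\xi2h_v(S)\Bigr).$$

So $c\,g(\cdot)-c\,f(\cdot)$ is a linear combination of the functions given by the entrywise products $g$, $gh_u$, $gh_v$ and $gh_uh_v$. Each coefficient is at most $\xi|c|$ in absolute value, so these are four terms of level $\ell+1$.

We call these four terms and the terms $c_rf(\cdot)^r$ the *offspring* of $c\,g(\cdot)$. By construction,

$$c\,g(\cdot)+\Lambda=\text{the sum of the offspring}.\tag{9}$$

The network is obtained by expanding the root and every descendant of level at most $d$. All leaks are $1/2$, except that $f'_{0,x}=\frac12e^{-\gamma\xi/4}$.

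**Size and parameters.** Let $n_\ell$ be the number of terms of level $\ell\le d$. Then $n_0=1$ and $n_\ell=4n_{\ell-1}+\sum_{k<\ell}n_k$. Induction gives $5^\ell\le n_\ell\le6^\ell$. This proves the bounds on $n$, and shows that $n\xi\le1/5$.

The bounds on the odds put all priors in $[\xi/5,\xi]$, and so $\bar M_{\min}\ge\frac12e^{-\gamma\xi/4}(1-n\xi)\ge1/3$. Item 2 follows from Eq. 8 and the inequality $(1-\gamma)^{2^d}\ge1-2^d\gamma=1/2$.

**The schedule.** Consider the disease made from a term of level $\ell$, with new symptoms $u,v$. Cover its edges in round $d-\ell$, using the triplets $\{u,v,y\}$ for each of its other children $y$. There is at least one such child, namely $x$. Another disease with two children in one of these triplets must be adjacent to $u$ or $v$. It was therefore made from a descendant term, which has a higher level, and was covered in an earlier round.

**Comparing the distributions.** Summing Eq. 9 over all expanded terms gives

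$$\text{root}+\sum_i\Lambda_i=\Psi,$$

where $\Psi$ is the sum of the offspring of level greater than $d$. Each disease contributes at most four terms of level $d+1$, together with one further term at each level above $d$. Hence

$$\|\Psi\|\le n\cdot\frac{\xi^{d+2}}4\Bigl(4+\frac1{1-\xi}\Bigr)\le0.3\,\xi^{d+1}.$$

The change in the log leak factor is $-(\gamma\xi/4)[x\in S]$, which equals the root term up to a constant. So $\ln(\bar M'/\bar M)$ equals $\Psi$ up to a constant. It vanishes at $\emptyset$, and therefore equals $\Psi-\Psi(\emptyset)$. By Eq. 7,

$$\|P'-P\|_1=\bigl\|\bar M\cdot(e^{\Psi-\Psi(\emptyset)}-1)\bigr\|\le e^{0.6\,\xi^{d+1}}-1\le\xi^{d+1}.$$

The disease made from the root has odds $\xi/2$ in $\theta$ and $\xi/4$ in $\theta'$. Its two priors differ by more than $\xi/5$, and Lemma 1 gives item 3. ∎

## 4 Parameter Learning at Any Depth

In this section we show that, when $\tau$ is constant, nearly balanced diseases with four children are the only reason that depth matters. The algorithm works on one symptom $x$ at a time. It learns the parents of $x$ from statistics that no other disease affects, so errors compound along chains whose length is governed by $K$.

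### 4.1 Isolating the Parents of One Symptom

For each edge $(i,x)$, fix a step that covers it in the earliest possible round of the schedule. Call this its *first step*.

**Lemma 3.** *Let $(i,\{x,u,v\})$ be the first step of $(i,x)$. Suppose that $h\ne i$ is adjacent to $x$ and to at least one of $u,v$. Then $(h,x)$ is covered in an earlier round, and $h$ has at least four children.*

*Proof.* The first claim is part of Definition 1. It follows that $h$ has at least three children. If it had exactly three, the earlier step covering $(h,x)$ would use the triplet $\mathrm{ch}(h)$. This triplet contains $x$ and another child of $i$. The edge $(i,x)$ would then be covered earlier still, which is a contradiction. ∎

For a nonempty set $U\subseteq\{u,v\}$ and a set $Y\subseteq\mathrm{ch}(i)\setminus\{x,u,v\}$ of size at most two, define

$$R_h(Y,U)=\frac{I_h(Y\cup U\cup\{x\})\,I_h(Y)}{I_h(Y\cup U)\,I_h(Y\cup\{x\})}.$$

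The leaks cancel from the corresponding ratio of negative moments, giving

$$\frac{\bar M(Y\cup U\cup\{x\})\,\bar M(Y)}{\bar M(Y\cup U)\,\bar M(Y\cup\{x\})}=\prod_hR_h(Y,U).\tag{10}$$

We have $R_h=1$ unless $h$ is adjacent to both $x$ and $U$. By Lemma 3, we can isolate $R_i$ once we know the earlier parents of $x$ that have at least four children.

### 4.2 Recovering One Disease

Call a computation *stable* if it uses a bounded number of arithmetic operations and square roots, and satisfies two conditions at the true input. Every value is at most $\tau^{-O(1)}$ in magnitude, and every divisor and radicand is at least $\tau^{O(1)}$ in magnitude. All implied constants are absolute. By induction on the operations, there is then a constant $C$ such that input errors $e\le\tau^C$ cause output errors of at most $\tau^{-C}e$.

**Lemma 4.** *Let disease $i$ of a $\tau$-regular network have at least four children. If it has exactly four, assume that $|1-q_i^2f_i(\mathrm{ch}(i))|\ge\tau$. There is an absolute constant $C$ such that, given the values $R_i(Y,U)$ to within $e\le\tau^C$, we can compute all parameters of $i$ to within $\tau^{-C}e$.*

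*Proof.* Drop the index $i$, and let $a,b,c$ be the failure probabilities at $x,u,v$. Put $z=qf(Y)$ and $t=f(U)\in\{b,c,bc\}$. From $R(Y,U)$ we compute

$$W_z(t)=\frac1{R(Y,U)-1}=\frac{(1+za)(1+zt)}{z(1-a)(1-t)}=\frac{A_z}{1-t}-F_z,$$

where

$$F_z=\frac{1+za}{1-a},\qquad E_z=\frac{F_z}z,\qquad A_z=E_z+F_z.$$

We omit the subscript when $Y=\emptyset$, that is, when $z=q$. We will find two linear equations for $G=F-E$ and $H=EF$.

**First equation.** The formula for $W$ rearranges to

$$t=\frac{W(t)-E}{W(t)+F}.\tag{11}$$

The product of the right-hand sides at $t=b$ and $t=c$ equals the right-hand side at $t=bc$. Clearing denominators and dividing by $A$ gives

$$W(bc)\,G-H=W(b)W(c)-W(bc)\bigl(W(b)+W(c)\bigr).\tag{12}$$

**Second equation.** Take $Y\ne\emptyset$. Then $W_z=\lambda W+\mu$, where $\lambda=A_z/A$ and $\mu=\lambda F-F_z$. Both coefficients can be computed from the data:

$$\lambda=\frac{W_z(b)-W_z(bc)}{W(b)-W(bc)},\qquad\mu=W_z(b)-\lambda W(b).$$

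They satisfy

$$F_z=\lambda F-\mu,\qquad E_z=\lambda E+\mu.\tag{13}$$

For every $z$, the definitions give $2E_zF_z+F_z-E_z=A_z(1+a)/(1-a)$. The left-hand side is therefore $\lambda(2H+G)$. Substituting Eq. 13 and simplifying,

$$\mu G+(\lambda-1)H=\mu(\mu+1)/\lambda.\tag{14}$$

**The determinant.** Eqs. 12 and 14 have determinant

$$(\lambda-1)W(bc)+\mu=W_z(bc)-W(bc)=\frac{(1-f(Y))\,\bigl(1-q^2abc\,f(Y)\bigr)}{q\,f(Y)\,(1-a)(1-bc)}.\tag{15}$$

Its magnitude is at least $\tau^2|1-q^2abc\,f(Y)|$. With four children, this is at least $\tau^3$ by assumption.

With five or more children, choose $j,k$ outside $\{x,u,v\}$. If $|1-q^2abc\,f_j|\ge\tau/4$, take $Y=\{j\}$. Otherwise

$$1-q^2abc\,f_jf_k\ge1-(1+\tau/4)(1-\tau)\ge3\tau/4,$$

and we take $Y=\{j,k\}$. In all cases some $Y$ gives a determinant of magnitude at least $\tau^3/4$.

The algorithm uses the $Y$ with the largest estimated magnitude. For $C$ large enough, the true magnitude at this $Y$ is at least $\tau^3/8$.

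**The parameters.** Solve for $G$ and $H$. Then

$$A=\sqrt{G^2+4H},\quad F=\frac{A+G}2,\quad E=\frac{A-G}2,\quad q=\frac FE,\quad a=\frac{F-1}{F+q}.$$

The prior is $q/(1+q)$, and Eq. 11 gives $b$ and $c$. For any other child $j$, Eq. 13 with $Y=\{j\}$ gives $qf_j=F_z/E_z$.

Each of these computations is stable. We have $z\in[\tau^3,\tau^{-1}]$ and $1-a,\,1-t\ge\tau$. So $R-1$, $W_z$, $E_z$, $F_z$, $A_z$ and $\lambda$ all lie between $\tau^{O(1)}$ and $\tau^{-O(1)}$. The only divisors not controlled by these bounds are the determinant and

$$W(b)-W(bc)=\frac{A\,b(1-c)}{(1-b)(1-bc)}\ge\tau^2.\qquad∎$$

For diseases with three children we use the classical solution of a two-component mixture (see Pearl & Tarsi, 1986). Define $J_h(S)=I_h(S)/\prod_{j\in S}I_h(\{j\})$. This equals 1 unless $h$ has at least two children in $S$, and

$$\bar M(S)\Big/\prod_{j\in S}\bar M(\{j\})=\prod_hJ_h(S).\tag{16}$$

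**Lemma 5.** *In a $\tau$-regular network, let $T=\{1,2,3\}\subseteq\mathrm{ch}(i)$. The prior of $i$ and its failure probabilities on $T$ can be computed stably from the values $J_i(S)$ for $S\subseteq T$.*

*Proof.* Put $\omega_j=(1-f_j)/I(\{j\})\in[\tau,\tau^{-1}]$. If $D$ is the indicator of the disease, then $J(S)=\mathbb E\prod_{j\in S}(1-(D-p)\omega_j)$. Consequently

$$C_{jk}:=J(\{j,k\})-1=p(1-p)\,\omega_j\omega_k,$$
$$C_{123}:=J(T)-1-C_{12}-C_{13}-C_{23}=p(1-p)(2p-1)\,\omega_1\omega_2\omega_3.$$

With $\zeta=C_{123}/\sqrt{C_{12}C_{13}C_{23}}$, we obtain

$$p=\frac12+\frac{\zeta}{2\sqrt{4+\zeta^2}},\qquad\omega_1=\sqrt{\frac{C_{12}C_{13}}{C_{23}\,p(1-p)}},\qquad 1-f_1=\frac{\omega_1}{1+p\omega_1},$$

and likewise for $f_2$ and $f_3$. Regularity bounds all divisors and radicands from below. ∎

### 4.3 Sample Complexity and the Threshold

---

**Algorithm 1** Learn by Symptom

Inputs: A structure with a valid schedule, and estimates of the negative moments of order at most five.
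Outputs: Estimates of all parameters.

1. For each symptom $x$, make a separate pass:
   - Order the parents $i$ of $x$ that have at least four children by the round of the first step of $(i,x)$.
   - For each such $i$ in turn, obtain $R_i$ from Eq. 10, using only estimates made *in this pass*. Learn all parameters of $i$ by Lemma 4.
2. For each disease with at least four children, keep the estimate from any one pass.
3. For each disease $i$ with three children, obtain $J_i$ from Eq. 16 and apply Lemma 5.
4. Set $f_{0,j}=\bar M(\{j\})/\prod_iI_i(\{j\})$.

---

**Theorem 3.** *Consider a $\tau$-regular network with a valid schedule of any depth. Suppose that every disease with exactly four children satisfies $|1-q_i^2f_i(\mathrm{ch}(i))|\ge\tau$. For $\epsilon,\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-accurate with*

$$N=\tau^{-O(K)}\,\epsilon^{-2}\ln(m/\delta)$$

*samples. Its running time is polynomial in $n$, $m$ and $N$.*

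*Proof.* Lemma 3 shows that each pass in line 1 has the estimates it needs. For a disease with three children, apply Lemma 3 with each child in the role of $x$. Every other disease that shares two of these children has at least four children, so line 3 also has the estimates it needs.

Suppose that the moments and the parameters used in one learning operation have error at most $e$. By Eq. 2, the moments have relative error at most $\tau^{-5}e$. Each factor that we divide out is a stable function of at most six parameters, and lies between $\tau^{O(1)}$ and $\tau^{-O(1)}$. It thus has relative error $\tau^{-O(1)}e$. There are at most $3K\le3\tau^{-3}$ such factors. Together with Lemmas 4 and 5, this gives an absolute constant $C$ such that the new parameters have error at most $\tau^{-C}e$ whenever $e\le\tau^C$.

A pass has at most $K$ operations in sequence, and lines 3 and 4 add one each. It therefore suffices to estimate the moments to within $\tau^{C(K+2)}\epsilon$. Hoeffding's inequality and a union bound over at most $m^5$ moments give the stated $N$. A schedule can be found in polynomial time (Halpern & Sontag, 2013), and the remaining computation is also polynomial. ∎

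The same error analysis applies if we follow the original schedule and use Eq. 16 and Lemma 5 at every step. This gives $N=\tau^{-O(d+1)}\epsilon^{-2}\ln(m/\delta)$ with no condition on balance. It is the bound of Halpern & Sontag with an explicit triplet solver, and is the upper bound referred to in Section 3.2.

**Corollary 1.** *Fix $p,f\in(0,1)$. Consider the $\tau$-regular networks that have a valid schedule, priors at most $p$, and failure probabilities at most $f$ on their edges.*

1. *If $pf^2<1-p$, then for every fixed $\tau$, all of these networks can be learned in polynomial time from $O(\epsilon^{-2}\ln(m/\delta))$ samples.*
2. *If $pf^2>1-p$, then for all sufficiently small fixed $\tau$ and $\epsilon$, an estimator that is $(\epsilon,1/8)$-accurate on all of these networks needs $2^{\Omega(m)}$ samples in the worst case. This holds even with $K=2$ and at most four children per disease.*

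*Proof.* Let $\chi=pf^2/(1-p)$. Every disease with four children has $q_i^2f_i(\mathrm{ch}(i))\le\chi^2$. If $\chi<1$, apply Theorem 3 with $\min\{\tau,1-\chi^2\}$ in place of $\tau$. By Eq. 2, $K$ is bounded by a constant.

If $\chi>1$, choose $b<a<f$ with $ab>(1-p)/p$. The ladder of Theorem 1 then has priors strictly below $p$ and failure probabilities strictly below $f$. For small $\tau$ and $\epsilon$, both $\theta$ and $\theta'$ belong to the class for every $d$. Since $m=2d+3$, the bound follows. ∎

The first case includes every $p\le1/2$. For every $p>1/2$, the second case occurs once $f$ is close enough to 1.

## 5 Discussion

We have shown that a valid schedule, although it certifies identifiability, does not certify polynomial sample complexity. The error that accumulates along a schedule can reflect information that is missing from the data. For constant parameter bounds, the worst-case sample complexity jumps from logarithmic to exponential across the curve $pf^2=1-p$. We have not determined the behavior on the curve itself.

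The ladder is a worst-case example. Theorem 3 shows that it becomes easy once its four-child diseases are moved a constant distance from balance. The construction for rare diseases does not involve balance, but it has large in-degree and weak edges.

For priors at most $1/2$, the exponent of $1/\tau$ in the sample complexity is $O(\min\{d+1,K\})$. Theorem 2 shows that this is tight while $d=O(\log K)$. For deeper schedules, the right exponent lies between orders $\log K$ and $K$, and finding it is an open problem.

Finally, Theorem 3 assumes that failure probabilities are bounded away from zero and that the schedule uses triplets. It would be interesting to know whether deterministic edges, or schedules that also use singly-coupled pairs, allow further obstructions.
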